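# A Short Proof of a Tight State Abstraction Bound for Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits approximate state abstraction for two-player zero-sum Markov games (TZMGs). Suppose that states are merged only when their minimax Q-values differ by at most $\epsilon$. Ishibashi, Abe, and Iwasaki showed that an equilibrium of the abstract game then has duality gap at most $12\epsilon/(1-\gamma)^3$ in the ground game. We prove this by using one inequality twice and summing along the play, with no auxiliary lemmas and no best-response value functions. The argument gives the stronger bound $2(1+\gamma)\epsilon/(1-\gamma)^2$. Finally, we show with a four-state game that this bound is exact for every discount factor $\gamma$.

## 1 Introduction

Two-player zero-sum Markov games (TZMGs) are a basic model of competition in multi-agent reinforcement learning (Shapley 1953; Littman 1994). When a game has too many states to solve, one can merge similar states, solve the smaller game, and play its equilibrium in the original one. The question is how much an opponent can gain from the distinctions that were lost.

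For Markov decision processes (MDPs), Abel, Hershkowitz, and Littman (2016) showed that merging states whose optimal Q-values are within $\epsilon$ costs at most $2\epsilon/(1-\gamma)^2$. Ishibashi, Abe, and Iwasaki (2024, Theorem 1) carried this criterion over to TZMGs and bounded the duality gap by $12\epsilon/(1-\gamma)^3$. Their proof compares the values of the ground equilibrium, the abstract equilibrium, the profile it induces, and the best responses to that profile. It takes four lemmas and three recursions, and each recursion costs a factor of $1/(1-\gamma)$.

This paper gives a direct proof. We back up the abstract value function by one step in the ground game and bound the distance of the result from the ground Q-values. That one estimate controls both the error of the abstract Q-values and what a deviating player can gain per step. We then show that the resulting constant is optimal, and apply the argument to other aggregation criteria.

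**Related Literature.** The ingredients are classical. Value error bounds of the form $\epsilon/(1-\gamma)$ for aggregated MDPs go back to Tsitsiklis and Van Roy (1996); see Li and Bertsekas (2025) for a generalization. Versions for Q-values appear in Hutter (2014), Abel, Hershkowitz, and Littman (2016), and Jiang (2018). The version for games is Lemma 2 of Ishibashi, Abe, and Iwasaki (2024), and our inequality (5) reproves it by the same contraction idea. Worst-case examples for aggregated MDPs are given by Tsitsiklis and Van Roy (1996) and Van Roy (2006).

A second line of work turns approximate values into guarantees for policies. Singh and Yee (1994) bound the loss of a greedy policy by the value error, and Zhang et al. (2023) use the analogous bound for TZMGs. Williams and Baird (1993) bound the loss by the Bellman residual. The extension of their bound to TZMGs by Lagoudakis and Parr (2002, Theorem 3.4) is the closest antecedent of our inequality (7). The telescoping identity (6) is familiar from reward shaping (Ng, Harada, and Russell 1999) and the performance difference lemma (Kakade and Langford 2002).

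None of these results is assumed below. Our contribution is to obtain both halves of the argument from one estimate, together with the exact constant, which to our knowledge is new.

## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Games

We work in the setting of Ishibashi, Abe, and Iwasaki (2024). A TZMG $\mathcal M=\langle\mathcal S,\mathcal A_1,\mathcal A_2,P,R,\gamma\rangle$ has finite state and action sets and a discount factor $\gamma\in[0,1)$. If the players choose $\boldsymbol a=(a_1,a_2)\in\mathcal A=\mathcal A_1\times\mathcal A_2$ at state $s$, then player 2 pays $R(s,\boldsymbol a)\in[0,1]$ to player 1, and the next state is drawn from $P(\cdot\mid s,\boldsymbol a)$.

We write $\|\cdot\|$ for the maximum norm. For $f:\mathcal S\to\mathbb R$, let
$$(Pf)(s,\boldsymbol a):=\sum_{s'}P(s'\mid s,\boldsymbol a)f(s'),$$
so that $\|Pf\|\le\|f\|$. A profile $\boldsymbol\pi=(\pi_1,\pi_2)$ of policies $\pi_i:\mathcal S\to\Delta(\mathcal A_i)$ has the value function
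$$V^{\boldsymbol\pi}(s):=\mathrm E_{\boldsymbol\pi}\Big[\sum_{t\ge1}\gamma^{t-1}R(s_t,\boldsymbol a_t)\,\Big|\,s_1=s\Big].$$

### 2.2 Nash Equilibrium

The *duality gap* of a profile is
$$\mathrm{GAP}(\boldsymbol\pi):=\max_{s,\pi_1',\pi_2'}\big(V^{\pi_1',\pi_2}(s)-V^{\pi_1,\pi_2'}(s)\big),$$
and the *Nash equilibria* are the profiles with gap zero.

We extend a matrix $M:\mathcal A\to\mathbb R$ bilinearly to mixed actions and write $\operatorname{val}M:=\max_{p_1}\min_{p_2}M(p_1,p_2)$. Since $\operatorname{val}$ is monotone and commutes with adding a constant, $|\operatorname{val}M-\operatorname{val}M'|\le\|M-M'\|$.

The only result we quote is the standard description of equilibria (Shapley 1953), on which the original proof also rests. Nash equilibria exist and share one value function $V^*$. This function is the unique solution of the equations
$$V(s)=\operatorname{val}\,(R+\gamma PV)(s,\cdot),\qquad s\in\mathcal S.$$
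With $Q^*:=R+\gamma PV^*$, every Nash equilibrium $\boldsymbol\pi^*$ satisfies
$$Q^*\big(s,p_1,\pi_2^*(s)\big)\le V^*(s)\le Q^*\big(s,\pi_1^*(s),p_2\big)\tag{1}$$
for all states $s$ and mixed actions $p_1,p_2$.

## 3 State Abstraction

An *aggregation function* is a map $\phi$ from $\mathcal S$ onto a set $\mathcal S_A$ of abstract states. Let $G(s):=\{g\in\mathcal S:\phi(g)=\phi(s)\}$ be the class of $s$. A *weight function* $w:\mathcal S\to[0,1]$ sums to one on each class. The abstract TZMG $\mathcal M_A=\langle\mathcal S_A,\mathcal A_1,\mathcal A_2,P_A,R_A,\gamma\rangle$ averages the ground game over classes:
$$
\begin{aligned}
R_A(\phi(s),\boldsymbol a)&:=\sum_{g\in G(s)}w(g)R(g,\boldsymbol a),\\
P_A(z\mid\phi(s),\boldsymbol a)&:=\sum_{g\in G(s)}w(g)P\big(\phi^{-1}(z)\mid g,\boldsymbol a\big).
\end{aligned}\tag{2}
$$

Let $\boldsymbol\pi_A^*$ be any Nash equilibrium of $\mathcal M_A$, and let $V_A^*$ and $Q_A^*$ be the minimax values of $\mathcal M_A$. The profile induced in the ground game is $\boldsymbol\pi_{GA}^*(s):=\boldsymbol\pi_A^*(\phi(s))$.

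## 4 Abstraction Based on Minimax Values

### 4.1 Suboptimality of the Induced Profile

**Assumption 1.** There is an $\epsilon\ge0$ such that $|Q^*(g,\boldsymbol a)-Q^*(s,\boldsymbol a)|\le\epsilon$ for all $s\in\mathcal S$, $g\in G(s)$, and $\boldsymbol a\in\mathcal A$.

**Theorem 1.** *Under Assumption 1, for every weight function and every Nash equilibrium of the abstract game,*
$$\mathrm{GAP}(\boldsymbol\pi_{GA}^*)\le\frac{2(1+\gamma)\epsilon}{(1-\gamma)^2}\le\frac{12\epsilon}{(1-\gamma)^3}.$$

### 4.2 Proof of Theorem 1

View the abstract values as functions on the ground states, and let $b$ be their one-step backup in the ground game:
$$v(s):=V_A^*(\phi(s)),\qquad q(s,\boldsymbol a):=Q_A^*(\phi(s),\boldsymbol a),\qquad b:=R+\gamma Pv.$$
By (2), the equation $Q_A^*=R_A+\gamma P_AV_A^*$ reads
$$q(s,\boldsymbol a)=\sum_{g\in G(s)}w(g)\,b(g,\boldsymbol a).\tag{3}$$

Put $\delta:=\|q-Q^*\|$. Since $v(s)=\operatorname{val}q(s,\cdot)$ and $V^*(s)=\operatorname{val}Q^*(s,\cdot)$, we have
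$$\|b-Q^*\|=\gamma\|P(v-V^*)\|\le\gamma\delta.\tag{4}$$
We use (4) twice. By the triangle inequality, it gives $\|b-q\|\le(1+\gamma)\delta$. With Assumption 1, it places every $b(g,\boldsymbol a)$ in (3), and hence their average $q(s,\boldsymbol a)$, within $\gamma\delta+\epsilon$ of $Q^*(s,\boldsymbol a)$. Thus
$$\delta\le\gamma\delta+\epsilon,\qquad\text{and so}\qquad\|b-q\|\le\frac{(1+\gamma)\epsilon}{1-\gamma}.\tag{5}$$

Now play any profile $\boldsymbol\pi$ in the ground game from $s_1=s$. We have $\mathrm E_{\boldsymbol\pi}[b(s_t,\boldsymbol a_t)]=\mathrm E_{\boldsymbol\pi}[R(s_t,\boldsymbol a_t)+\gamma v(s_{t+1})]$, and $v$ is bounded, so telescoping gives
$$V^{\boldsymbol\pi}(s)-v(s)=\sum_{t\ge1}\gamma^{t-1}\,\mathrm E_{\boldsymbol\pi}\big[b(s_t,\boldsymbol a_t)-v(s_t)\big].\tag{6}$$
If $\pi_2=\pi_{GA,2}^*$, then (1) for the abstract game gives $\mathrm E_{\boldsymbol\pi}[q(s_t,\boldsymbol a_t)\mid s_t]\le v(s_t)$. Each expectation in (6) is therefore at most $\|b-q\|$. If $\pi_1=\pi_{GA,1}^*$, the other half of (1) shows that each is at least $-\|b-q\|$. Subtracting the two cases cancels $v(s)$ and leaves
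$$\mathrm{GAP}(\boldsymbol\pi_{GA}^*)\le\frac{2\|b-q\|}{1-\gamma}.\tag{7}$$
Substituting (5) proves the first inequality of the theorem. The second holds because $2(1+\gamma)(1-\gamma)\le12$. ∎

### 4.3 Comparison with Earlier Arguments

The original proof introduces a best response, compares its Q-values with $Q^*$ (Lemma 3 there), and then compares its value with that of $\boldsymbol\pi_{GA}^*$ (Lemmas 1 and 4 there). All of these steps disappear. The duality gap is a difference of two values, so we may measure both against any reference function. We choose $v$, for which the induced policies satisfy the saddle-point inequalities exactly.

One could also shorten the original proof by combining its Lemma 2 with the game version of the Singh–Yee bound. That route still has to transfer the saddle-point inequalities from $q$ to $Q^*$ and run a separate recursion for the best-response values, and it ends with the weaker bound $4\epsilon/(1-\gamma)^2$. In our proof, the per-step error comes from (4), which is needed anyway to bound $\delta$.

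## 5 Tightness

This section shows that the proof loses nothing in the worst case.

**Theorem 2.** *Let $\gamma\in[0,1)$ and $0<\epsilon\le\frac{1-\gamma}{2(1+\gamma)}$. There are a four-state TZMG, an aggregation function satisfying Assumption 1, a weight function, and an abstract Nash equilibrium such that*
$$\mathrm{GAP}(\boldsymbol\pi_{GA}^*)=\frac{2(1+\gamma)\epsilon}{(1-\gamma)^2}.$$

**Proof of Theorem 2.** We use rewards in $[-\frac12,\frac12]$. Adding $\frac12$ to all of them changes neither the equilibria, the gaps, nor the differences of Q-values.

Put $d:=\epsilon/(1-\gamma)$. The states are $x_\sigma$ and $y_\sigma$ for $\sigma\in\{+1,-1\}$, and each player has the actions $\pm1$. At a state with index $\sigma$, only one action $c$ matters: $c:=a_1$ if $\sigma=+1$, and $c:=a_2$ if $\sigma=-1$. The matrix game with payoff $c$ thus has value $\sigma$. Rewards and transitions are deterministic:

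| State | Reward | Next state |
|---|---|---|
| $x_\sigma$ | $(1+\gamma)dc$ | $x_{-c}$ |
| $y_\sigma$ | $0$ | $x_{c}$ |

Let $V(x_\sigma):=\sigma d$ and $V(y_\sigma):=\sigma\gamma d$. Then $R+\gamma PV$ equals $dc$ at $x_\sigma$ and $\gamma dc$ at $y_\sigma$. The values of these matrices are $V(x_\sigma)$ and $V(y_\sigma)$, so $V=V^*$. The Q-values at $x_\sigma$ and $y_\sigma$ differ by $(1-\gamma)d=\epsilon$. Hence $\phi(x_\sigma)=\phi(y_\sigma):=\sigma$ satisfies Assumption 1.

Take $w(y_\sigma)=1$ and $w(x_\sigma)=0$. All abstract rewards vanish, so every abstract profile is an equilibrium. Choose the one with $a_1\equiv-1$ and $a_2\equiv+1$.

A play starting at $x_{+1}$ never leaves $\{x_{+1},x_{-1}\}$. If player 1 deviates to $a_1\equiv+1$, then $c=+1$ at every step, and the value is $(1+\gamma)d/(1-\gamma)$. If instead player 2 deviates to $a_2\equiv-1$, then $c=-1$ at every step, and the value is $-(1+\gamma)d/(1-\gamma)$. The gap is therefore at least $2(1+\gamma)d/(1-\gamma)$, and Theorem 1 gives equality. ∎

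The example uses zero weights and ties between equilibria only for brevity. Appendix A shows that the constant remains optimal with uniform weights and the most favorable abstract equilibrium.

## 6 Extensions

Ishibashi, Abe, and Iwasaki (2024) consider three further criteria. They reduce Boltzmann and multinomial distribution similarity to Assumption 1. Using our Theorem 1 in those reductions multiplies both of their bounds by $(1-\gamma^2)/6$.

The remaining criterion is model similarity. Here we can apply (7) directly, because its derivation did not use Assumption 1.

**Assumption 2.** There is an $\epsilon\ge0$ such that, for all $s\in\mathcal S$, $g\in G(s)$, $\boldsymbol a\in\mathcal A$, and $z\in\mathcal S_A$,
$$|R(s,\boldsymbol a)-R(g,\boldsymbol a)|\le\epsilon,\qquad\big|P(\phi^{-1}(z)\mid s,\boldsymbol a)-P(\phi^{-1}(z)\mid g,\boldsymbol a)\big|\le\epsilon.$$

**Theorem 3.** *Under Assumption 2,*
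$$\mathrm{GAP}(\boldsymbol\pi_{GA}^*)\le\frac{2\big(1+\gamma(|\mathcal S_A|-1)\big)\epsilon}{(1-\gamma)^2}.$$

This implies the bound $4(1+\gamma(|\mathcal S|-1))\epsilon/(1-\gamma)^3$ of their Theorem 2. Appendix B contains the proof.

## 7 Conclusion

The duality gap bound for abstraction by minimax Q-values follows from one backup estimate and one telescoping sum, and its optimal constant is $2(1+\gamma)/(1-\gamma)^2$. At $\gamma=0.9$, the guarantee improves from $12000\epsilon$ to $380\epsilon$. A natural next question is whether weights adapted to the game can reduce the dependence on $1-\gamma$, as invariant distributions do for MDPs (Van Roy 2006).

## References

Abel, D.; Hershkowitz, D. E.; and Littman, M. L. 2016. Near optimal behavior via approximate state abstraction. In *ICML*, 2915–2923.

Hutter, M. 2014. Extreme state aggregation beyond MDPs. arXiv:1407.3341.

Ishibashi, H.; Abe, K.; and Iwasaki, A. 2024. Approximate state abstraction for Markov games. arXiv:2412.15877.

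Jiang, N. 2018. Notes on state abstractions. Lecture notes, University of Illinois at Urbana-Champaign.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Lagoudakis, M. G.; and Parr, R. 2002. Value function approximation in zero-sum Markov games. In *UAI*. arXiv:1301.0580.

Li, Y.; and Bertsekas, D. 2025. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324.

Littman, M. L. 1994. Markov games as a framework for multi-agent reinforcement learning. In *ICML*, 157–163.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*.

Shapley, L. S. 1953. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10): 1095–1100.

Singh, S. P.; and Yee, R. C. 1994. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3): 227–233.

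Tsitsiklis, J. N.; and Van Roy, B. 1996. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22: 59–94.

Van Roy, B. 2006. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2): 234–244.

Williams, R. J.; and Baird, L. C. 1993. Tight performance bounds on greedy policies based on imperfect value functions. Technical Report NU-CCS-93-14, Northeastern University.

Zhang, K.; Kakade, S. M.; Başar, T.; and Yang, L. F. 2023. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *Journal of Machine Learning Research*, 24. arXiv:2007.07461.

## Appendix A. Tightness with Uniform Weights

In the game of Theorem 2, take any $0<d<\epsilon/(1-\gamma)$ instead, and put $\kappa:=\epsilon-(1-\gamma)d\in(0,\frac12)$. Change the reward at $y_\sigma$ to $-\kappa c$, replace $y_\sigma$ by $n-1$ identical copies, and give every state the weight $1/n$.

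No transition enters a copy, so $V^*(x_\sigma)=\sigma d$ as before. Hence $Q^*$ equals $dc$ at $x_\sigma$ and $(\gamma d-\kappa)c=(d-\epsilon)c$ at each copy, and Assumption 1 holds.

The abstract reward is $-\kappa_nc$, where
$$\kappa_n:=\Big(1-\frac1n\Big)\kappa-\frac{(1+\gamma)d}{n}.$$
Fix $n\ge2$ large enough that $\kappa_n>0$. The next abstract state is $c$ with probability $1-1/n$, and $-c$ otherwise. For $\theta:=\kappa_n/(1+\gamma(1-2/n))>0$ and $V_A(\sigma):=\sigma\theta$, we get
$$(R_A+\gamma P_AV_A)(\sigma,\boldsymbol a)=-\kappa_nc+\gamma(1-2/n)\theta c=-\theta c.$$
This matrix has value $\sigma\theta$, so $V_A=V_A^*$ and $Q_A^*=-\theta c$.

By (1), every abstract equilibrium plays $a_1=-1$ at $\sigma=+1$ and $a_2=+1$ at $\sigma=-1$. The two deviations in the proof of Theorem 2 therefore give a gap of at least $2(1+\gamma)d/(1-\gamma)$. This tends to the bound of Theorem 1 as $d\uparrow\epsilon/(1-\gamma)$. ∎

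## Appendix B. Proof of Theorem 3

Let $g\in G(s)$. Since $0\le V_A^*\le1/(1-\gamma)$, Assumption 2 gives
$$
\begin{aligned}
|b(s,\boldsymbol a)-b(g,\boldsymbol a)|
&\le\epsilon+\gamma\sum_{z\in\mathcal S_A}\big|P(\phi^{-1}(z)\mid s,\boldsymbol a)-P(\phi^{-1}(z)\mid g,\boldsymbol a)\big|\,V_A^*(z)\\
&\le\epsilon+\frac{\gamma|\mathcal S_A|\epsilon}{1-\gamma}
=\frac{\big(1+\gamma(|\mathcal S_A|-1)\big)\epsilon}{1-\gamma}.
\end{aligned}
$$
Averaging over $g$ with (3) gives the same bound for $\|b-q\|$, and (7) completes the proof. ∎
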